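# Reliable Learning of Halfspaces Is Hard under Marginals with Log-Concave Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Ren and Zarifis (2024) showed that Gaussian halfspaces can be reliably learned with dimension dependence $d^{O(\log(1/\alpha))}$, where $\alpha$ is the bias of the optimal halfspace. They asked whether this extends to other marginals. We show that it does not extend to marginals with well-behaved low-dimensional projections, a standard setting for noise-tolerant learning. For every $k$ we give an isotropic distribution whose $k$-dimensional projections are all log-concave, and under which Statistical Query (SQ) algorithms need complexity
$$d^{(1/\alpha)^{\Omega(1/k^2)}}.$$
For $k=1$ and excess error $\epsilon=\alpha/3$, the bound is $d^{\Omega(1/\epsilon)}$, and we match it with an algorithm. In contrast, the SQ complexity is quasi-polynomial under every isotropic log-concave marginal. Reliable learning thus separates the log-concavity of a distribution from that of its projections.

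## 1 Introduction

A halfspace on $\mathbb R^d$ is a function $f(x)=\mathrm{sign}(\langle w,x\rangle-t)$. With clean labels, linear programming learns halfspaces under any distribution. With noisy labels, efficient algorithms usually need assumptions on the marginal of $x$. We ask which assumptions are needed in the reliable agnostic model of [KKM12].

**Definition 1.1 (Reliable Learning).** For a distribution $D$ on $\mathbb R^d\times\{\pm1\}$ and a hypothesis $h$, let
$$R_+(h)=\Pr[h(x)=1,\ y=-1],\qquad R_-(h)=\Pr[h(x)=-1,\ y=1].$$
An *optimal halfspace* minimizes $R_-$ among the halfspaces, constants included, with $R_+=0$. Its value is $\mathrm{OPT}$. A learner must output, with probability at least $2/3$, an *$\epsilon$-reliable* hypothesis: one with $R_+(h)\le\epsilon$ and $R_-(h)\le\mathrm{OPT}+\epsilon$. The *bias* of $f$ is $\min(\Pr[f=1],\Pr[f=-1])$.

Under Gaussian marginals, agnostic learning of halfspaces has SQ complexity $d^{\Theta(1/\epsilon^2)}$ (see [KKMS08, DKPZ21]). Reliable learning is far easier. By [DRZ24], it has complexity $d^{O(\log\min\{1/\alpha,1/\epsilon\})}$, up to a factor independent of $d$. That paper closes by asking about other marginals and other concept classes.

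Results about Gaussian halfspaces often need much less than Gaussianity. The learners for homogeneous halfspaces with Massart noise [DKTZ20] and Tsybakov noise [DKKTZ21] need only density and tail bounds for projections of dimension at most three. Isotropic log-concave projections satisfy such bounds [LV07].

**Definition 1.2.** A distribution on $\mathbb R^d$ is *$k$-wise log-concave* if its projection onto every $k$-dimensional subspace has a log-concave density.

> *Does the logarithmic exponent of reliable learning persist under $k$-wise log-concave marginals?*

We show that it fails for every $k$. The example is a sample covariance matrix. Let $d=N^2$, and identify $\mathbb R^d$ with the Hermitian $N\times N$ matrices under $\langle A,A'\rangle=\mathrm{tr}(AA')$. For independent standard complex Gaussian vectors $z_1,\dots,z_m\in\mathbb C^N$, set
$$W=\sum_{j=1}^m z_jz_j^*,\qquad X=\frac{W-mI}{\sqrt m}.$$
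We write $\mathcal W_{d,m}$ for the law of $X$.

**Theorem 1.3 (Main Result).** There is a universal constant $C$ such that the following hold.

1. $\mathcal W_{d,m}$ is isotropic and $1$-wise log-concave for every $m\ge1$. It is $k$-wise log-concave whenever $m\ge Ck^2$.
2. Let $\alpha\le(Cm)^{-2m}$, $\epsilon\le\alpha/3$ and $d\ge\alpha^{-8/m}$. Any SQ algorithm that reliably learns halfspaces to error $\epsilon$ under the marginal $\mathcal W_{d,m}$ makes $2^{\Omega(d^{1/4})}$ queries or uses tolerance
$$d^{-\Omega(\alpha^{-1/m}/m)}.$$
This holds even if the optimal halfspace is promised to have bias $\alpha$.

The learner may know the marginal and may output any hypothesis. For fixed $k$, taking $m$ to be a larger constant also makes all $k$-dimensional projections arbitrarily close to Gaussian in total variation. The exponent remains a power of $1/\alpha$.

The hard labels have Massart noise of rate below $1/10$, and the same bound holds for Massart learning of general halfspaces to excess error $\alpha/4$. That problem also has a logarithmic exponent under the Gaussian [DKKTZ22].

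Our second theorem shows that the lower bound is tight for $k=1$, and that its marginal cannot be made fully log-concave. Call a distribution *$B$-regular* if every nonzero linear form, standardized to a variable $z$ of mean $0$ and variance $1$, has density at most $B$ and satisfies $\Pr[|z|\ge s]\le2e^{-s/B}$. Every $1$-wise log-concave distribution is $O(1)$-regular.

**Theorem 1.4 (Upper Bounds).**

1. Under any $B$-regular marginal, halfspaces can be reliably learned with $d^{O(B^2/\epsilon)}$ samples and time.
2. Under any isotropic log-concave marginal, halfspaces can be reliably learned with $2^{\mathrm{polylog}(d/\epsilon)}$ statistical queries of tolerance $2^{-\mathrm{polylog}(d/\epsilon)}$.

Part 2 bounds queries and tolerance, not running time. For fixed $k$ and a suitable $\epsilon=1/\mathrm{poly}(d)$, the SQ complexity is therefore $2^{d^{\Omega(1)}}$ under $k$-wise log-concavity and $2^{\mathrm{polylog}(d)}$ under log-concavity.

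For constant bias, the algorithm of [DRZ24] is polynomial in $d$. A variant of our example limits this guarantee, with respect to both the marginal and the concept class.

**Theorem 1.5 (Constant Bias).** Let $\epsilon$ be sufficiently small and let $d\ge\epsilon^{-8}$ be a square. For each problem below, an SQ learner makes $2^{\Omega(d^{1/4})}$ queries or uses the stated tolerance. This holds even if the optimal concept has bias at least $1/3$.

1. Reliable learning of halfspaces under an explicit $O(1)$-regular marginal: tolerance $d^{-\Omega(1/\epsilon)}$.
2. Reliable learning of cubic polynomial threshold functions under the standard Gaussian: tolerance $d^{-\Omega(1/\epsilon^2)}$.

Part 1 matches Theorem 1.4. Part 2 nearly matches the $d^{\tilde O(1/\epsilon^2)}$ complexity of agnostic learning for that class [Kan11, PSW26].

### 1.1 Overview of Techniques

**SQ Lower Bound.** We empty a halfspace of negative examples while preserving their first $n$ moments. In a Gaussian tail, only mass $e^{-\Theta(n)}$ can be emptied in this way. At the endpoint of an exponential distribution, we can empty the interval $[0,c/n]$, which has mass $\Omega(1/n)$.

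A lower bound needs very many directions with such an endpoint. The coordinates of a product of exponentials supply only $d$ of them. The matrix $W$ supplies one for every unit vector $u$, since $\langle uu^*,W\rangle$ is a Gamma variable of shape $m$.

**Log-Concavity of Projections.** For $m<N$, the matrix $W$ is supported on a nonconvex set of singular matrices. So log-concavity of its projections does not follow from Prékopa's theorem. A central limit theorem controls a projected density near its mean, but we need control everywhere, including the far tails and the edge of the support.

We use the fact that the projections of $W$ are closed under exponential tilting. A tilt preserves the Hessian of the log-density and can move the mean to any interior point. One estimate at the mean, uniform over all projections, is therefore enough.

**Upper Bounds.** The first algorithm is a one-sided polynomial regression. The second is a multiscale search, in which moments discard halfspaces that contain negative mass. Log-concavity implies that few well-separated halfspaces survive at each scale. This step uses isoperimetry in the full dimension.

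**Technical Comparison with Prior Work.** As in [DRZ24], our lower bound combines hidden directions [DKS17] with duality [DKPZ21]. Polynomial feature maps were used for distribution-free Massart hardness in [DK22, NT22]. Moment matching at the endpoint of an exponential distribution was used in [DF20] against non-adaptive algorithms. The main new ingredient is that a quadratic feature map can have exactly log-concave projections, with $m$ independent of $d$.

Tilting to the mean is the classical saddlepoint device [Dan54]. Our Fourier estimate is close in spirit to that of [BR22], who used Fourier inversion to prove solvability of quadratic systems. The first algorithm follows the method of [KT14]. The second uses a Gaussian comparison of [BK25].

### 1.2 Related Work

The closest extension of [DRZ24] is [DIKM26]. It obtains dimension dependence $d^{O(\log(1/\epsilon))}$ for marginals that are smooth with respect to the Gaussian. Smoothness constrains every event in $\mathbb R^d$, and not only low-dimensional ones. The same paper proves $d^{\Omega(1/\epsilon^2)}$ SQ lower bounds for intersections of two halfspaces under distribution shift. High-dimensional isoperimetry is used in [DKM26] for approximate agnostic learning under log-concave marginals. We know of no earlier lower bound for reliable learning of halfspaces with a super-logarithmic exponent under regular marginals.

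### 1.3 Preliminaries

We assume $d\ge2$. The letters $c,C$ denote positive universal constants. Isotropic means zero mean and identity covariance. We write $\Gamma(a)$ for the law with density proportional to $s^{a-1}e^{-s}$ on $(0,\infty)$. A standard complex Gaussian vector is $(g+ig')/\sqrt2$, with $g,g'$ independent real standard Gaussians.

An SQ algorithm [Kea98] adaptively submits queries $q:\mathbb R^d\times\{\pm1\}\to[-1,1]$. It receives $\mathbf E_D[q]$ up to an adversarial error of at most the tolerance.

Sums of independent log-concave variables are log-concave. A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $\min(1,Ce^{-|s|/C})$ [LV07].

Finally, suppose that $f$ is in the concept class, $R_+(f)=0$, and $h$ is $\epsilon$-reliable. Then
$$\Pr[h=1]\ \ge\ \Pr[y=1]-R_-(f)-\epsilon\ =\ \Pr[f=1]-\epsilon.\tag{1}$$

## 2 Log-Concavity of Wishart Projections

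This section proves Part 1 of Theorem 1.3. Let $A$ be Hermitian with eigenvalues $\lambda_i$. By unitary invariance,
$$\mathrm{tr}(AW)\ \overset{\text{law}}{=}\ \sum_i\lambda_iG_i,\qquad G_i\sim\Gamma(m)\text{ independent}.\tag{2}$$
Hence $\langle A,X\rangle$ has mean $0$ and variance $\|A\|_F^2$. It is log-concave because each $G_i$ is. This proves isotropy and the case $k=1$.

### 2.1 A Local Limit Theorem

Let $\phi_k$ be the standard Gaussian density on $\mathbb R^k$.

**Lemma 2.1.** Let $A_1,\dots,A_k$ be orthonormal Hermitian matrices and let $m\ge8k^2$. Then $(\langle A_j,X\rangle)_{j\le k}$ has a twice continuously differentiable density $p$. For every unit vector $v$ and $j\in\{0,1,2\}$,
$$\|\partial_v^jp-\partial_v^j\phi_k\|_\infty\le\frac{Ck}{\sqrt m}\,(2\pi)^{-k/2}.$$

*Proof.* For $\xi\in\mathbb R^k$, let $A_\xi=\sum_j\xi_jA_j$. Its eigenvalues satisfy $\sum_l\lambda_l^2=\|\xi\|^2$. By (2), the characteristic function is
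$$\hat p(\xi)=\prod_l(1-i\lambda_l/\sqrt m)^{-m}e^{-i\sqrt m\lambda_l}.$$
We bound its modulus and its phase separately.

The modulus is $\prod_l(1+\lambda_l^2/m)^{-m/2}$. With $V\sim\chi^2_m/m$, this gives
$$e^{-\|\xi\|^2/2}\le|\hat p(\xi)|\le(1+\|\xi\|^2/m)^{-m/2}=\mathbf E\,e^{-V\|\xi\|^2/2}.\tag{3}$$

The phase is $\vartheta(\xi)=\mathrm{tr}\,H(A_\xi)$, where $H(\lambda)=m\arctan(\lambda/\sqrt m)-\sqrt m\lambda$. We have $\partial_j\vartheta=\langle A_j,H'(A_\xi)\rangle$ and $|H'(\lambda)|\le\lambda^2/\sqrt m$. Bessel's inequality gives
$$\|\nabla\vartheta(\xi)\|^2\le\|H'(A_\xi)\|_F^2\le\|\xi\|^4/m.$$
Since $\vartheta$ is odd, the Gaussian Poincaré inequality yields
$$\mathbf E_{\xi\sim\phi_k}[\vartheta(\xi)^2]\le k(k+2)/m.\tag{4}$$

Next,
$$|\hat p-e^{-\|\xi\|^2/2}|\le\big(|\hat p|-e^{-\|\xi\|^2/2}\big)+e^{-\|\xi\|^2/2}|\vartheta|.$$
Integrate this against $1+\langle v,\xi\rangle^2$. Use (3) for the first term, and (4) with Cauchy–Schwarz for the second:
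$$(2\pi)^{-k/2}\int(1+\langle v,\xi\rangle^2)\,|\hat p-e^{-\|\xi\|^2/2}|\,d\xi\le\mathbf EV^{-k/2}+\mathbf EV^{-k/2-1}-2+\sqrt{6k(k+2)/m}.$$
We have $\mathbf EV^{-(k+1)}=\prod_{l=1}^{k+1}\frac m{m-2l}=1+O(k^2/m)$. By Jensen's inequality, both negative moments above obey the same upper bound. The right side is therefore $O(k/\sqrt m)$. Fourier inversion completes the proof, because $|s|^j\le1+s^2$ for $j\le2$. ∎

The case $j=0$ bounds the total variation distance to $\phi_k$ by $\int\min(\phi_k,Ck/\sqrt m)$. For fixed $k$ this tends to $0$ as $m\to\infty$, uniformly in $d$ and in the projection.

### 2.2 From the Mean to Every Point

*Proof of Part 1 of Theorem 1.3.* Let $m\ge Ck^2$, with $C$ large. In Lemma 2.1 we then have $p(0)>0$ and $\partial_v^2p(0)<0$. Thus
$$\partial_v^2\log p(0)\le\partial_v^2p(0)/p(0)<0.$$
An affine change of variables gives the following statement.

> $(\ast)$ For any linearly independent Hermitian $A_1,\dots,A_k$, the vector $(\mathrm{tr}(A_jW))_{j\le k}$ has a twice continuously differentiable density. At the mean, the density is positive and its logarithm has negative definite Hessian.

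Fix such matrices. Let $Y=(\mathrm{tr}(A_jW))_{j\le k}$ have density $p$. On the open convex set $\Theta=\{\theta:I-A_\theta\succ0\}$, define
$$\Lambda(\theta)=\log\mathbf Ee^{\langle\theta,Y\rangle}=-m\log\det(I-A_\theta).$$
Reweighting by $e^{\langle\theta,Y\rangle-\Lambda(\theta)}$ makes $z_1,\dots,z_m$ independent complex Gaussians with covariance $\Sigma=(I-A_\theta)^{-1}$. Therefore
$$p_\theta(y)=e^{\langle\theta,y\rangle-\Lambda(\theta)}p(y)$$
is the continuous density associated with the linearly independent matrices $\Sigma^{1/2}A_j\Sigma^{1/2}$. Its mean is $\nabla\Lambda(\theta)$, and $\log p_\theta-\log p$ is affine. Applying $(\ast)$ to $p_\theta$ gives
$$p(y)>0\quad\text{and}\quad\nabla^2\log p(y)\prec0\qquad\text{for all }y\in\nabla\Lambda(\Theta).\tag{5}$$

Let $K$ be the interior of the convex hull of the support of $Y$, and let $y\in K$. By compactness, there are $r,\beta>0$ such that $\Pr[\langle v,Y-y\rangle\ge r]\ge\beta$ for all unit $v$. Hence
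$$\Lambda(\theta)-\langle\theta,y\rangle\ge r\|\theta\|+\log\beta.$$
The left side also tends to infinity at the boundary of $\Theta$. So it has a minimizer in $\Theta$, at which $\nabla\Lambda(\theta)=y$.

By (5), $\log p$ is concave on $K$. The density vanishes outside the closure of $K$, and by continuity on its boundary. Thus $p$ is log-concave. ∎

**Remark 2.2.** Some growth of $m$ with $k$ is necessary. For $N\ge k$, the vector $(W_{11},\mathrm{Re}\,W_{12},\dots,\mathrm{Re}\,W_{1k})$ has density proportional to $s^{m-(k+1)/2}e^{-s-\|y\|^2/s}$. This is not log-concave if $m<(k+1)/2$.

## 3 SQ Lower Bound

**Proof Overview.** We first remove the left end of a Gamma distribution without changing its low moments. We then hide this modification in a random direction. A hypothesis found without knowledge of that direction has too many false positives.

**Lemma 3.1.** Let $S\sim\Gamma(a)$ with $a\ge1/2$. Let $n\ge1$ be an integer and $0<\delta\le c_0/n$, where $c_0=10^{-7}$. There is a function $\psi$ such that:

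1. $\psi=0$ on $[0,\delta]$, and $|\psi-1|\le1/20$ on $(\delta,\infty)$;
2. $\mathbf E[(\psi(S)-1)p(S)]=0$ for every polynomial $p$ of degree at most $n$.

*Proof.* We first show that every such $p$ satisfies
$$\mathbf E\big[|p(S)|\mathbf 1_{S\le\delta}\big]\le\tfrac1{20}\,\mathbf E\big[|p(S)|\mathbf 1_{S>\delta}\big].\tag{6}$$
Since $s^{a-1/2}$ is nondecreasing, it suffices to treat $a=1/2$. Substitute $s=z^2$ and set $\mathcal I=\int_{\mathbb R}|p(z^2)|e^{-z^2}dz$. We must show that $|z|\le\sqrt\delta$ contributes at most $\mathcal I/21$ to this integral.

Let $E$ be the Taylor polynomial of $e^{-s}$ of degree $8n-1$. For $0\le s\le n$,
$$|E(s)-e^{-s}|\le n^{8n}/(8n)!\le e^{-8n}\le e^{-s}/2.$$
The polynomial $F(z)=\int_0^zp(t^2)E(t^2)\,dt$ has degree at most $18n$, and $|F|\le\frac32\mathcal I$ on $[-\sqrt n,\sqrt n]$. For $|z|\le1/2$, Bernstein's inequality gives
$$|p(z^2)|e^{-z^2}\le2|F'(z)|\le\frac{2\cdot18n\cdot\frac32\mathcal I}{\sqrt{n-z^2}}\le64\sqrt n\,\mathcal I.$$
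So $|z|\le\sqrt\delta$ contributes at most $128\sqrt{n\delta}\,\mathcal I\le\mathcal I/21$. This proves (6).

By (6), the functional $p\mathbf 1_{S>\delta}\mapsto\mathbf E[p(S)\mathbf 1_{S\le\delta}]$ has norm at most $1/20$ on a subspace of $L^1$. By the Hahn–Banach theorem, it is represented by a function $\chi$ with $|\chi|\le1/20$. Take $\psi=(1+\chi)\mathbf 1_{(\delta,\infty)}$. ∎

We now set up the hidden direction, in a form that also covers Theorem 1.5. Let $g=(g_1,\dots,g_r)$ consist of independent real standard Gaussians in $\mathbb R^N$. For a unit vector $u\in\mathbb R^N$, let
$$S_u=\tfrac12\sum_{j=1}^r\langle u,g_j\rangle^2\sim\Gamma(r/2).$$
Take $\psi$ from Lemma 3.1 with $a=r/2$. Let $\omega$ be independent of $g$, let $b=b(\omega)\in\{0,20/21\}$, and let the example $x$ be any fixed function of $(g,\omega)$. Define distributions of $(x,y)$ by
$$D_u:\ \Pr[y=-1\mid g,\omega]=b\,\psi(S_u),\qquad D_0:\ \Pr[y=-1\mid g,\omega]=b.$$

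**Lemma 3.2.** Let $N$ be sufficiently large, $n\le N^{1/4}$, and $\tau=3N^{-(n+1)/4}$. Consider an algorithm that makes at most $e^{\sqrt N/8}$ queries of tolerance at least $\tau$. There are a unit vector $u$ and a valid oracle for $D_u$ such that, with probability at least $9/10$, the output satisfies
$$R_+(h)\ge\mathbf E\big[b\,\mathbf 1_{h(x)=1}\big]-\tau\quad\text{under }D_u.$$

*Proof.* The function $\Psi_u=\psi(S_u)-1$ is a radial function of $(\langle u,g_j\rangle)_{j\le r}$, and $|\Psi_u|\le1$. Averaging a polynomial of degree at most $2n+1$ over the orthogonal group gives a polynomial of degree at most $n$ in the squared radius. So $\Psi_u$ has no Hermite components of degree below $2n+2$. The Gaussian vectors associated with $u$ and $v$ are $\langle u,v\rangle$-correlated, and therefore
$$|\mathbf E[\Psi_u\Psi_v]|\le|\langle u,v\rangle|^{2n+2}.$$
Random sign vectors and Hoeffding's inequality give a set $U$ of $\lfloor e^{\sqrt N/4}\rfloor$ unit vectors with pairwise $|\langle u,v\rangle|\le N^{-1/4}$. For distinct members of $U$, the correlation above is at most $\rho=N^{-(n+1)/2}$.

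For a query $q$, we have $\mathbf E_{D_u}q-\mathbf E_{D_0}q=\mathbf E[\tilde q\,\Psi_u]$, where $\tilde q=b\,(q(x,-1)-q(x,1))$ is bounded by $2$. Suppose this difference exceeds $\tau=3\sqrt\rho$ in absolute value for $M$ vectors of $U$. Summing with the appropriate signs and applying Cauchy–Schwarz gives $M\tau\le2\sqrt{M+M^2\rho}$. Hence $M\le1/\rho$.

Run the algorithm with the exact answers for $D_0$, and append the query $\mathbf 1[h(x)=1,y=-1]$. For each setting of the algorithm's coins, the fraction of $u\in U$ for which some answer is invalid is at most
$$\frac{e^{\sqrt N/8}+1}{\rho\,|U|}\le\frac1{10}.$$
So, for some $u$, all answers are valid with probability at least $9/10$. Use the oracle that returns the $D_0$ value whenever it is valid, and the true value otherwise. Validity of the appended query gives the claim. ∎

*Proof of Part 2 of Theorem 1.3.* Take $r=2m$, $z_j=(g_{2j-1}+ig_{2j})/\sqrt2$, $x=X$ and $b=20/21$. Then $S_u=u^\top Wu$ is an affine function of $x$.

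Choose $\delta$ with $\Pr[S_u\le\delta]=\alpha$. Let $\delta_0=em\alpha^{1/m}$, which is at most $1$. Since
$$\Pr[S_u\le\delta_0]\ge e^{-1}\delta_0^m/m!\ge\alpha,$$
we have $\delta\le\delta_0$. So we may take $n=\lfloor c_0/\delta_0\rfloor=\Theta(\alpha^{-1/m}/m)$. For large $C$, the assumptions give $m\le n\le N^{1/4}$ and $N^{-m/4}\le\alpha$. In particular, $\tau\le3N^{-1/4}\alpha\le\alpha/4$.

Let $f_u$ be the halfspace that is positive on $\{S_u\le\delta\}$. Under $D_u$ it has no false positives. Outside its positive region, the label is negative with probability at least $19/21$. Every hypothesis with $R_+=0$ is thus almost surely negative there. So $f_u$ is optimal, and its bias is $\alpha$.

By (1), an $\epsilon$-reliable $h$ has $\Pr[h=1]\ge2\alpha/3$. On the event of Lemma 3.2, such an $h$ would satisfy
$$R_+(h)\ge\frac{20}{21}\cdot\frac{2\alpha}3-\frac\alpha4>\frac\alpha3\ge\epsilon,$$
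which is a contradiction. Since $d=N^2$, the theorem follows. ∎

In this instance, the label $f_u(x)$ is flipped with probability at most $2/21$ at every $x$. A hypothesis with excess misclassification error at most $\alpha/4$ thus disagrees with $f_u$ with probability less than $\alpha/3$. It is then $(\alpha/3)$-reliable, which proves the Massart claim from the introduction. Theorem 1.5 is proved in Appendix A.

## 4 Matching Upper Bound and the Log-Concave Case

This section proves Theorem 1.4. Let $T_n$ be the Chebyshev polynomial of degree $n$. On $[-1,1]$ it satisfies $|T_n|\le1$ and $|T_n'|\le n^2$. On $[1,\infty)$ it is increasing and convex, with $T_n(1)=1$ and $T_n'(1)=n^2$. Its closed form also gives
$$|T_n(1+2s)|\le e^{2n|s|}\quad(s\le-1),\qquad T_n(1+2s)\ge\tfrac12e^{n\sqrt s}\quad(0\le s\le1).\tag{7}$$
Set $R=64Bn$. If $\Pr[|z|\ge s]\le2e^{-s/B}$ for all $s$, then $\mathbf Ee^{|z|/(2B)}\le3$. By Cauchy–Schwarz,
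$$\mathbf E\big[e^{16n|z|/R}\,\mathbf 1_{|z|\ge R/2}\big]\le3e^{-16n}.\tag{8}$$

### 4.1 Regular Marginals

*Proof of Part 1 of Theorem 1.4.* Let $n=\lceil CB^2/\epsilon\rceil$, and draw $O((d+1)^{4n}/\epsilon^2)$ examples. Solve the following linear program over polynomials $P$ of degree at most $4n$:
$$\text{minimize}\sum_{i:\,y_i=1}(1-P(x_i))_+\quad\text{subject to }P(x_i)\le0\text{ whenever }y_i=-1.$$
Output the hypothesis $h$ that is positive exactly where $P>0$.

To construct a good feasible point, define the polynomials
$$J(s)=\frac{T_n(1+2s)-1}{2n^2s},\qquad Q(s)=n^2s\,J(s)^4.$$
Then $Q\le0$ on $(-\infty,0]$. For $s\ge0$, convexity gives $J(s)\ge1$, so $Q(s)\ge n^2s$. On $[-1,0]$ we have $|J(s)|\le\min(1,1/(n^2|s|))$, so $\int_{-1}^0|Q|\le n^{-2}$. For $s\le-1$, (7) gives $|Q(s)|\le e^{8n|s|}$.

Write the optimal halfspace as $f=\mathrm{sign}(z-t)$, with $z$ a standardized linear form. (If $f$ is constant, a constant polynomial suffices.) Suppose first that $t\le R/2$. Put $Y=(z-t)/R$ and $P^*=Q(Y)$. This polynomial is almost surely feasible, and
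$$(1-P^*)_+\le\mathbf 1_{f=-1}+Z,\qquad Z=|Q(Y)|\mathbf 1_{Y<0}+\mathbf 1_{0\le Y<n^{-2}}.$$
The density of $Y$ is at most $BR$. If $Y<-1$, then $|z|\ge R|Y|/2$. So (8) gives
$$\mathbf EZ\le2BR/n^2+3e^{-16n}=O(B^2/n).$$
If $t>R/2$, take $P^*=0$ and $Z=\mathbf 1_{f=1}$, which obey the same bounds.

By Markov's inequality, the empirical mean of $Z$ is at most $\epsilon/3$ with probability at least $9/10$. In that case, the empirical $R_-$ of $h$ exceeds that of $f$ by at most $\epsilon/3$, because $\mathbf 1_{P\le0}\le(1-P)_+$. The empirical $R_+$ of $h$ is zero. Threshold functions of degree $4n$ have VC dimension at most $(d+1)^{4n}$, so uniform convergence shows that $h$ is $\epsilon$-reliable. ∎

### 4.2 Log-Concave Marginals

Now let $x$ be isotropic and log-concave, so that $B$ is a universal constant. Choose $L=\Theta(\log(2/\epsilon))$ such that $\Pr[|\langle v,x\rangle|>L-1]\le\epsilon/8$ whenever $\|v\|\le1$. The next lemma is the only use of log-concavity beyond dimension one. It is proved in Appendix B.

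**Lemma 4.1.** There is an integer $M$ with $\log M=O(L^2\log^3d)$ such that the following holds. If $v_1,\dots,v_M$ lie in the unit ball and have pairwise distances at least $1/4$, then
$$\Pr\big[\max_i\langle v_i,x\rangle\le L+2\big]<\epsilon/16.$$

*Proof of Part 2 of Theorem 1.4.* Write $\nu(A)=\Pr[x\in A,\ y=-1]$. For $a=(w,t)\in\mathbb R^{d+1}$, write $\ell_a(x)=\langle w,x\rangle-t$. Let $n=\lceil C\log^2(M/\epsilon)\rceil$ and $R=64Bn$.

The algorithm builds a tree of nodes $(a,\theta)$, starting from the root $(0,L+1)$. It processes each node as follows.

1. Let $K=\{|\ell_a|\le L\theta\}$, and estimate $\nu(K)$ within $\epsilon/16$. If the estimate is at most $3\epsilon/16$, or if $\theta\le\epsilon/(32L)$, make the node a leaf with hypothesis $\mathrm{sign}(\ell_a+L\theta)$.
2. Otherwise, estimate the moments of $\nu|_K$ of degree at most $2n$. Use them to compute, within $1$ and for all $a'$ with $\|a'-a\|\le\theta$,
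$$\Xi(a')=\int_KT_n\Big(1+\frac{2\ell_{a'}}{R\theta}\Big)^2d\nu.$$
Say that $a'$ *survives* if the computed value is at most $3$.
3. Choose a maximal $(\theta/2)$-separated set of survivors. For each $a'$ in this set, create a child $(a',\theta/2)$.

Finally, estimate $R_+$ and $R_-$ within $\epsilon/8$ for all leaf hypotheses and both constants. Among those with estimated $R_+\le\epsilon/2$, output one with least estimated $R_-$.

*Complexity.* A survivor has $\Xi(a')\le4$. By (7) and the choice of $n$,
$$\nu(K\cap\{\ell_{a'}\ge\theta\})\le16e^{-2n/\sqrt R}\le\frac{\epsilon}{16M}.$$
Suppose a node with $a=(w,t)$ has at least $8M$ children. Then $M$ of them, say $a_i=(w_i,t_i)$, have thresholds in an interval of length $\theta/4$. The vectors $v_i=(w_i-w)/\theta$ lie in the unit ball and are $1/4$-separated. On $K\cap\bigcap_i\{\ell_{a_i}<\theta\}$ we have $\max_i\langle v_i,x\rangle\le L+2$. Since $\nu(K)\ge\epsilon/8$, this set has probability at least $\epsilon/16$, contradicting Lemma 4.1.

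The depth is $O(L)$, so the tree has $2^{\mathrm{polylog}(d/\epsilon)}$ nodes. The integrand of $\Xi$ is a polynomial in $x$ whose coefficients have total size $(d/\epsilon)^{O(n)}$. Each of its $d^{O(n)}$ monomials has second moment at most $(Cn)^{4n}$. Truncating the monomials thus implements Step 2 with tolerance $(dn/\epsilon)^{-O(n)}$.

*Correctness.* We may assume that the optimal halfspace is $f=\mathrm{sign}(\ell_{a^*})$, with $\|w^*\|=1$ and $|t^*|\le L$. Otherwise a constant is within $\epsilon/8$ of $f$, and the final selection succeeds. Call a node *good* if $\|a-a^*\|\le\theta$. The root is good.

Consider a good internal node. Let $Y=\ell_{a^*}/(R\theta)$ and $z=\langle w^*-w,x\rangle/\theta$. We have $Y\le0$ almost everywhere under $\nu$, and $R|Y|\le L+1+|z|$ on $K$. Since $R\ge2(L+1)$, on $K$ the condition $Y<-1$ implies $|z|\ge R|Y|/2$. Now (7) and (8) give $\Xi(a^*)\le2$. So $a^*$ survives, and some child is good. Hence there is a good leaf.

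At that leaf, $|\ell_a-\ell_{a^*}|\le L\theta$ outside an event of probability $\epsilon/8$. Either stopping rule implies $\nu(K)\le\epsilon/4$. For the second rule, this is because $\Pr[|\ell_{a^*}|\le2L\theta]\le4L\theta\le\epsilon/8$. Outside the exceptional event, the leaf hypothesis $h$ satisfies
$$\{f=1\}\subseteq\{h=1\}\subseteq\{f=1\}\cup K.$$
Thus $R_+(h)\le3\epsilon/8$ and $R_-(h)\le\mathrm{OPT}+\epsilon/8$. The final selection therefore returns an $\epsilon$-reliable hypothesis. ∎

## 5 Conclusions and Open Problems

Log-concavity of all projections of a fixed dimension does not preserve the logarithmic exponent of Gaussian reliable learning. For one-dimensional projections, our algorithm and SQ lower bound meet at exponent $\Theta(1/\epsilon)$.

We have not determined the exponent for $k\ge2$. If the necessary condition in Remark 2.2 is also sufficient, then the power $\Omega(1/k^2)$ improves to about $2/(k+1)$. It also remains to decide whether the search in Section 4.2 can be implemented in quasi-polynomial time, and whether a similar lower bound holds for regular marginals with subgaussian tails.

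## Appendix

**Organization.** Appendix A proves Theorem 1.5, and Appendix B proves Lemma 4.1.

## A Omitted Proofs from Section 3

*Proof of Theorem 1.5.* We use Lemma 3.2 with a real variable $\omega$ satisfying $\Pr[\omega<0]=1/3$, and with $b=\frac{20}{21}\mathbf 1_{\omega>0}$. Choose $\delta$ with $\Pr[S_u\le\delta]=12\epsilon$. Let $n=\lfloor c_0/\delta\rfloor$ and
$$f_u=\mathrm{sign}\big(\omega(\delta-S_u)\big).$$

For Part 1, take $r=2$ and $m=1$. Let $\omega$ have density $2/3$ on $[1,2]$ and $1/3$ on $[-2,-1]$, and set $x=\omega(W-\delta I)$. Then $f_u=\mathrm{sign}(-u^\top xu)$ is a halfspace, and $n=\Theta(1/\epsilon)$.

For Part 2, take $r=1$, $N=d-1$ and $x=(x_0,g_1)$ standard Gaussian. Let $\omega$ be $x_0$ minus its $1/3$-quantile. Then $f_u$ is a cubic threshold function, and $n=\Theta(1/\epsilon^2)$.

In both cases $n\le N^{1/4}$ and $\tau\le\epsilon$. Also $R_+(f_u)=0$ and
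$$\Pr[f_u=1]=\tfrac13(1-12\epsilon)+\tfrac23\cdot12\epsilon=\tfrac13+4\epsilon.$$
Any hypothesis with $R_+=0$ is almost surely negative on $\{\omega>0,\ S_u>\delta\}$. So the optimal concept has bias between $1/3+4\epsilon$ and $1/3+8\epsilon$.

By (1), an $\epsilon$-reliable $h$ has $\Pr[h=1,\ \omega>0]\ge3\epsilon$. On the event of Lemma 3.2, this gives $R_+(h)\ge\frac{20}7\epsilon-\tau>\epsilon$, a contradiction.

It remains to check regularity in Part 1. By (2), a nonzero linear form of $x$ equals $\omega U$, where $U$ is log-concave and independent of $\omega$. Let $U$ have mean $\mu$, standard deviation $\sigma$ and density $p$, and put $\kappa=\max(|\mu|,\sigma)$. Then
$$\mathrm{Var}(\omega U)=\sigma^2\,\mathbf E\omega^2+\mu^2\,\mathrm{Var}(\omega)=\Theta(\kappa^2).$$
The tail bound follows from $|\omega U-\mathbf E[\omega U]|\le4|\mu|+2|U-\mu|$.

The density of $\omega U$ at $s$ is at most $\int_{1\le|l|\le2}p(s/l)\,dl$. We bound this integral in three ways.

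- It is always at most $2/\sigma$.
- If $|s|\ge|\mu|/2$, the substitution $t=s/l$ bounds it by $4/|s|\le8/|\mu|$.
- If $|s|<|\mu|/2$, it is at most $(2C/\sigma)e^{-|\mu|/(2C\sigma)}=O(1/|\mu|)$.

The density is therefore $O(1/\kappa)$, as required. ∎

## B Omitted Proofs from Section 4

We use the theorem of [Kla23] that a log-concave measure on $\mathbb R^d$ with covariance $A$ satisfies
$$\mathrm{Var}(F)\le C\|A\|_{\mathrm{op}}\log d\cdot\mathbf E\|\nabla F\|^2.\tag{9}$$

*Proof of Lemma 4.1.* The function $F(x)=\max_i\langle v_i,x\rangle$ is convex, $1$-Lipschitz and positively homogeneous. Suppose that $\Pr[F\le L+2]\ge\epsilon/16$. By [GM83], inequality (9) implies $\Pr[|F-\mathbf EF|\ge s]\le Ce^{-cs/\sqrt{\log d}}$. Hence $\mathbf EF(x)=O(L\sqrt{\log d})$.

For a standard Gaussian $g$, Sudakov's inequality gives $\mathbf EF(g)\ge c\sqrt{\log M}$. The bound $\log M=O(L^2\log^3d)$, and hence the lemma, now follows from
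$$\mathbf EF(x)\ge\frac c{\log d}\,\mathbf EF(g)-1.\tag{10}$$
This comparison is due to [BK25]. We include a derivation for completeness.

Stochastic localization [Eld13, LV17] provides a martingale of log-concave measures, starting at the law of $x$. Their means $a_t$ and covariances $A_t$ satisfy
$$da_t=A_t\,d\beta_t,\qquad dA_t=\sum_iH_{e_i}\,d\beta_{t,i}-A_t^2\,dt.$$
Here $\beta_t$ is a Brownian motion, $\bar x=x-a_t$, and $H_v=\mathbf E_t[\langle v,\bar x\rangle\bar x\bar x^\top]$.

Let $\sigma$ be the first time at which $\|A_t-I\|_{\mathrm{op}}=1/2$. Before $\sigma$, Cauchy–Schwarz and (9) give, for unit $v$,
$$\|H_v\|_F^2=\mathbf E_t\big[\langle v,\bar x\rangle\,\bar x^\top H_v\bar x\big]\le C\sqrt{\log d}\,\|H_v\|_F.$$
By symmetry of the third moment tensor, $v^\top(\sum_iH_{e_i}^2)v=\|H_v\|_F^2\le C\log d$.

Set $T=c/\log^2d$, with $c$ small. Up to time $T\wedge\sigma$, the drift changes $A_t$ by at most $1/4$ in operator norm. The matrix Freedman inequality, applied to the martingale part, gives
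$$\Pr[\sigma<T]\le2d\exp\Big(-\frac1{CT\log d}\Big)\le\frac1d.$$

Let $\tilde A_t$ equal $A_t$ before $\sigma$ and $I$ afterwards, and let $\tilde a_t=\int_0^t\tilde A_s\,d\beta_s$. Then $\tilde A_t\succeq I/2$ and $\mathbf E\|\tilde a_T-a_{T\wedge\sigma}\|^2\le Td\Pr[\sigma<T]\le1$.

The function $U(t,y)=\mathbf EF(y+\frac12\sqrt{T-t}\,g)$ is convex in $y$. By Itô's formula, $U(t,\tilde a_t)$ has drift $\frac12\mathrm{tr}((\tilde A_t^2-I/4)\nabla^2U)\ge0$. Together with Jensen's inequality, this yields
$$\mathbf EF(x)\ge\mathbf EF(a_{T\wedge\sigma})\ge\mathbf EF(\tilde a_T)-1\ge\tfrac12\sqrt T\,\mathbf EF(g)-1.$$
This is (10). ∎
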